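\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\Acl}{A_{cl}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Universality of linear feedback Nash equilibria in two-agent discrete-time linear quadratic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar two-agent linear quadratic (LQ) game with positive weights has between one and three linear feedback Nash equilibria, and they solve a small polynomial system. We determine which equilibrium sets occur when the state and the inputs have unrestricted dimension. We consider discrete-time infinite-horizon games with positive definite weights and stationary linear state feedback. Up to rational changes of coordinates, their equilibrium sets are exactly the solution sets of finite systems of real polynomial equations and strict inequalities. Two agents and a nilpotent state matrix suffice to realize any such system, with one equilibrium for each solution and no other equilibrium. We deduce that, as the state weights vary affinely over a cube, the number of equilibria can be any finitely valued semialgebraic function, and nothing else. The games we construct are not generic, and their plants are stable but not reachable.
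\end{abstract}

\section{INTRODUCTION}

When several agents steer one system towards different goals, the standard prediction of their behavior is a Nash equilibrium. Linear quadratic (LQ) games are the basic model of this situation \cite{Basar}. A single agent has one optimal controller, whereas a game can have many equilibria. Their set contains the outcomes that a designer has to anticipate. It is also the set of rest points of policy gradient learning \cite{Mazumdar,Thommes}. This paper asks what that set can be.

In continuous time, the scalar case is well understood. With $N$ agents there are in general at most $2^N-1$ equilibria \cite{EngwerdaN}. For vector states, \cite{Papav} gives sufficient conditions for existence, and \cite{Possieri} computes the equilibria by methods of algebraic geometry. It is also known that there may be no equilibrium or infinitely many, see \cite{EngwerdaBook,Thommes}.

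In discrete time, scalar games are analyzed in \cite{Nortmann2} for two agents, in \cite{NortmannN} for $N$ agents, and in \cite{Cavalagli} with discounting. For vector states, \cite{Bridging} identifies the equilibria with the fixed points of the Riccati recursion, assuming that its stage games are uniquely solvable. Our starting point is the work of Salizzoni, Ouhamma and Kamgarpour \cite{SOK}. They describe the equilibria of a scalar two-agent game by two polynomial equations and a strict stability inequality. From this system they obtain a quintic, the bound of three equilibria, and a sufficient condition for uniqueness in terms of a discriminant. They propose this as a step towards vector states and more agents. How far such a program can go depends on whether the polynomial systems that come from games have special solution sets. We prove that they do not.

The closest results we know concern finite static games. Following Mn\"ev's universality theorem \cite{Mnev}, Datta \cite{Datta} realizes every real algebraic set, up to factors $\R^k$, as the set of totally mixed equilibria of a three-player game. Vigeral and Viossat \cite{VV} realize every nonempty compact semialgebraic subset of a cube as a projection of an equilibrium set. Our theorem describes the entire equilibrium set and needs only two agents.

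\textbf{Contribution:} We study stationary linear feedback equilibria of discrete-time infinite-horizon LQ games with positive definite weights and unrestricted dimensions.
\begin{itemize}
\item We classify the equilibrium sets up to isomorphism. They are exactly the sets defined by polynomial equations and strict inequalities, bounded or not.
\item We realize each of these sets with two agents and a nilpotent state matrix. Hence every equilibrium set of an $N$-agent game is isomorphic to that of a two-agent game.
\item We characterize the functions that give the number of equilibria when the state weights depend affinely on parameters in a cube.
\end{itemize}

\section{PROBLEM STATEMENT}

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm. A matrix is stable if its spectral radius is less than one. The successor of a state $x$ is $x^+$. With two agents, $j$ denotes the opponent of $i$.

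\textbf{Setting.} The dynamics and the cost of agent $i\in[N]$ are
\begin{align*}
x_{t+1}&=Ax_t+\sum_{i=1}^N B_iu_{i,t},\\
J_i&=\sum_{t=0}^\infty \left(x_t^\top Q_ix_t+u_{i,t}^\top R_iu_{i,t}\right),
\end{align*}
where $x_t$ and $u_{i,t}$ are real vectors, $Q_i\succ0$ and $R_i\succ0$.

\begin{assumption}
Policies have the form $u_{i,t}=-K_ix_t$.
\end{assumption}

We put $K=(K_1,\dots,K_N)$ and $\Acl=A-\sum_iB_iK_i$. Since $Q_i\succ0$, the costs are finite for all $x_0$ exactly when $\Acl$ is stable.

\begin{definition}
$K$ is a Nash equilibrium if $\Acl$ is stable and $J_i(x_0,K)\le J_i(x_0,K_i',K_{-i})$ for all $i$, $x_0$ and $K_i'$.
\end{definition}

We will compare equilibrium sets with the following sets.

\begin{definition}
A set $X\subseteq\R^d$ is \emph{primary} if it is the solution set of a finite system
\begin{equation}\label{sys:X}
\begin{cases}
\phi_k(\xi)=0,& k\in[\ell'],\\
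h_k(\xi)>0,& k\in[\ell],
\end{cases}\tag{X}
\end{equation}
with real polynomials $\phi_k,h_k$. A \emph{semialgebraic} set is a finite union of primary sets. A map on $X$ is \emph{regular} if its coordinates are quotients of polynomials whose denominators do not vanish on $X$. An \emph{isomorphism} is a regular bijection with a regular inverse.
\end{definition}

In particular, an isomorphism is a homeomorphism.

\section{SYSTEMS DESCRIBING THE NASH EQUILIBRIA}

We first recall the equilibrium equations. We then build a class of games in which they reduce, without any loss of solutions, to two matrix equations whose coefficients we can choose.

\subsection{The coupled Riccati system}

The following lemma is standard, see \cite{Basar}.

\begin{lemma}\label{lem:riccati}
$K$ is a Nash equilibrium if and only if there are symmetric matrices $P_i$ such that
\begin{equation}\label{sys:P}
\begin{cases}
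P_i=Q_i+K_i^\top R_iK_i+\Acl^\top P_i\Acl,& i\in[N],\\
R_iK_i=B_i^\top P_i\Acl,& i\in[N],\\
\Acl\text{ is stable.}
\end{cases}\tag{P}
\end{equation}
\end{lemma}

\begin{proof}
For stable $\Acl$, the first equation says that $J_i=x_0^\top P_ix_0$. Put $\Gamma_i=R_iK_i-B_i^\top P_i\Acl$. Suppose agent $i$ switches to $K_i+Z$ and has finite cost from $x_0$. Then $x_t\to0$, and by telescoping her cost changes by
\[
\sum_t x_t^\top\left(2Z^\top\Gamma_i+Z^\top(R_i+B_i^\top P_iB_i)Z\right)x_t .
\]
This is nonnegative if $\Gamma_i=0$. If $\Gamma_i\ne0$, it is negative for some $x_0$ when $Z$ is a small negative multiple of $\Gamma_i$.
\end{proof}

\subsection{Games with general stage costs}

An \emph{auxiliary game} has a state $z\in\R^n$, actions $v=(v_1,\dots,v_N)$, dynamics $z^+=F_0z+Hv$, and stage costs $g_i(z,v)$ that are arbitrary positive definite quadratic forms. For a policy $v=Lz$ with $F=F_0+HL$ stable, define symmetric matrices $V_i$ by
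\begin{equation}\label{eq:V}
z^\top V_iz=g_i(z,Lz)+(Fz)^\top V_iFz .
\end{equation}
We call $L$ a \emph{nonsingular solution} if, for every $z$, the linear system
\begin{equation}\label{eq:stage}
\tfrac12\nabla_{v_i}\left[g_i(z,v)+(z^+)^\top V_iz^+\right]=0,\quad i\in[N],
\end{equation}
has $v=Lz$ as its unique solution.

General costs can be put in our standard form by storing $(z,v)$ for one step. This may create new equilibria, in which agents react to the stored values. We remove them by adding an input offset that lasts one step.

\begin{lemma}\label{lem:standard}
For every auxiliary game there is an LQ game with $Q_i\succ0$ and $R_i=I$ whose Nash equilibria $K$ are in bijection with the nonsingular solutions $L$. Here $-L$ is a submatrix of $K$, and $K$ is a regular function of $L$. If $F_0$ is nilpotent, so is $A$.
\end{lemma}

\begin{proof}
\underline{The game:} Multiply the costs by a constant so that each form $g_i-|\cdot|^2$ is positive definite. The state is $x=(z,y,w)$, where $y=(y_0,y_1,\dots,y_N)$ has the shape of $(z,v_1,\dots,v_N)$ and $w$ has the shape of $v$. With $v=u+w$, set
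\begin{gather*}
z^+=F_0z+Hv,\qquad y^+=(z,v),\qquad w^+=0,\\
x^\top Q_ix=|z|^2+\hat g_i(y)+|w|^2,
\end{gather*}
where $\hat g_i(y)=g_i(y)-|y_0|^2-|y_i|^2$. Then $Q_i\succ0$. In the order $(w,z,y)$, the matrix $A$ is block triangular with diagonal blocks $0,F_0,0$.

Suppose a policy $K$ gives $u=Lz$ whenever $w=0$. Then $\Acl$ is block triangular with diagonal blocks $0,F,0$. If $F$ is stable, the cost from $(z,y,0)$ is $\hat g_i(y)+z^\top V_iz$. Since $w^+=0$, we obtain for all $(z,v)$
\begin{equation}\label{eq:id}
|z|^2+|v_i|^2+(x^+)^\top P_ix^+=g_i(z,v)+(z^+)^\top V_iz^+ .
\end{equation}

\underline{From $K$ to $L$:} Let $K$ be any stabilizing policy. The successor $x^+$ depends only on $(z,v)$. Hence the stack of the vectors $v_i+B_i^\top P_ix^+$ has the form $Mv+M'z$, with $M$ square. The second line of \eqref{sys:P} says that $v=w-Kx$ satisfies
\begin{equation}\label{eq:M}
Mv+M'z=w\quad\text{for all }x .
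\end{equation}
At an equilibrium, taking $z=0$ shows that $M$ is onto, hence invertible. Thus $v=Lz+M^{-1}w$ with $L=-M^{-1}M'$, and \eqref{eq:id} applies. It shows that $Mv+M'z$ is the left side of \eqref{eq:stage}. So $L$ is a nonsingular solution, and it determines $M$ and $K$.

\underline{From $L$ to $K$:} Given a nonsingular solution, write \eqref{eq:stage} as $Mv+M'z=0$ and define $K$ by $v=Lz+M^{-1}w$. This policy is stabilizing, and \eqref{eq:id} gives \eqref{eq:M}. Regularity follows from Cramer's rule.
\end{proof}

\subsection{A triangular system with two agents}

Let $\Pi$ be the orthogonal projection onto a coordinate subspace $U\subseteq\R^n$. Take $n\times n$ matrices $F_0,C,J$, symmetric matrices $S,E,D$, and a number $\kappa$. Put $\gamma=\kappa+2$ and
\[
\psi(z,\sigma)=z^\top Ez+\sigma^\top(2C-F_0)z+\sigma^\top(S-J)\sigma .
\]
We require
\begin{equation}\label{eq:hyp}
\begin{gathered}
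S=\Pi S\Pi,\qquad J=\Pi J\Pi,\qquad J^2=0,\\
(I-\Pi)(2C-F_0)=0,\qquad D\succeq\kappa I,\\
|\psi(z,\sigma)|\le(\kappa-1)(|z|^2+|\sigma|^2).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:two}
Under \eqref{eq:hyp}, there is a two-agent auxiliary game with state matrix $F_0$ whose nonsingular solutions $L$ are in bijection with the pairs of symmetric matrices $(\Delta,\Sigma)$ such that $I-J\Delta$ is invertible, $F=(I-J\Delta)^{-1}F_0$ is stable, and
\begin{align}
\Delta&=E+C^\top\Delta F+F^\top\Delta C+F^\top\Delta S\Delta F,\label{eq:Delta}\\
\Sigma&=D+F^\top(\Sigma+2\Sigma\Pi\Sigma+\gamma\Delta\Pi\Delta)F.\label{eq:Sigma}
\end{align}
Moreover, $L$ is a regular function of $(\Delta,\Sigma)$, and one block of the action of agent 1 is $-(I-J/2)\Pi\Delta Fz$.
\end{lemma}

\begin{proof}
Agent $i$ chooses $v_i=(e_i,c_i)\in U\times U$, and $z^+=F_0z+e_1+e_2$. Put
\begin{align*}
\sigma&=(e_2-e_1)/2,&\rho&=e_1+e_2-J\sigma,\\
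\sigma_1&=(I-J/2)e_2,&\sigma_2&=-(I+J/2)e_1,
\end{align*}
and define
\begin{align*}
g_i={}&|c_i-c_j+\rho|^2+|e_1-c_j|^2+|e_2-c_j|^2\\
&+z^\top Dz+\kappa|\sigma_i|^2+(-1)^{i-1}\psi(z,\sigma_i).
\end{align*}
The second line is at least $|z|^2+|\sigma_i|^2$. Hence $g_i=0$ forces $z,e_j,c_j,e_i,c_i$ to vanish in turn, and $g_i$ is positive definite.

For symmetric $V_1,V_2$, put $\Sigma=(V_1+V_2)/2$ and $\Delta=(V_1-V_2)/2$. The equations \eqref{eq:stage} for $c_1,c_2$ are $c_i-c_j+\rho=0$. They say that $c_1=c_2=:c$ and $\rho=0$, whatever $V_1,V_2$ are. Since $\sigma_i$ does not depend on $e_i$, the remaining equations are
\[
e_i-c+\Pi V_iz^+=0,\quad i\in[2].
\]
Thus $c$ acts as a Lagrange multiplier for $\rho=0$. The system is equivalent to
\begin{gather*}
\sigma=\Pi\Delta z^+,\qquad c=e_1+\Pi V_1z^+,\\
e_1=-(I-J/2)\sigma,\qquad e_2=(I+J/2)\sigma .
\end{gather*}
Its solutions therefore correspond one to one to the solutions $z^+$ of $(I-J\Delta)z^+=F_0z$. It is uniquely solvable exactly when $I-J\Delta$ is invertible, and then $z^+=Fz$.

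At the solution, $J^2=0$ gives $\sigma_1=\sigma_2=\sigma$, so
\[
g_i=z^\top Dz+2|\Pi\Sigma Fz|^2+\gamma|\sigma|^2+(-1)^{i-1}\psi(z,\sigma).
\]
By \eqref{eq:hyp} and $F=F_0+J\Delta F$, the value $\psi(z,\sigma)$ equals
\[
z^\top(E+2F^\top\Delta C+F^\top\Delta S\Delta F-F^\top\Delta F)z .
\]
The half difference and half sum of the two equations \eqref{eq:V} are now \eqref{eq:Delta} and \eqref{eq:Sigma}. For stable $F$, the policy $L$ determines $V_1,V_2$, so the correspondence is bijective.
\end{proof}

Equation \eqref{eq:Delta} does not involve $\Sigma$. We will use it to evaluate polynomials. Solvability of \eqref{eq:Sigma} will then impose the equations of \eqref{sys:X}, and stability of $F$ will impose the inequalities.

\section{CHARACTERIZING THE SETS OF NASH EQUILIBRIA}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Consider discrete-time infinite-horizon LQ games with $Q_i,R_i\succ0$ and stationary linear feedback.
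\begin{enumerate}
\item For any number of agents, the set of Nash equilibria is primary.
\item For every primary set $X\subseteq\R^d$ there is a two-agent game, with $A$ nilpotent and $R_i=I$, in which $d$ fixed entries of $K_1$ give an isomorphism from the set of all Nash equilibria onto $X$.
\item Suppose \eqref{sys:X} depends polynomially on $\theta\in[-1,1]^q$. Then statement 2 holds for all $\theta$ with the same $A,B_i,R_i$ and the same entries, and with $Q_i$ affine in $\theta$.
\item If \eqref{sys:X} has rational coefficients, the game can be taken rational and computed in polynomial time.
\end{enumerate}
\end{theorem}

In \cite{SOK}, a discriminant gives conditions on the parameters of a scalar game under which it has few equilibria. Statement 3 determines which such conditions occur in general.

\begin{corollary}\label{cor:count}
For $\mathsf n:[-1,1]^q\to\{0,1,2,\dots,\infty\}$, the following are equivalent.
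\begin{enumerate}
\item There is a family of two-agent games, with fixed $A,B_i,R_i$ and with $Q_i(\theta)\succ0$ affine in $\theta$, having exactly $\mathsf n(\theta)$ Nash equilibria for each $\theta$.
\item The function $\mathsf n$ takes finitely many values and its level sets are semialgebraic.
\end{enumerate}
\end{corollary}

Before the proofs, we compare with earlier work. Simulating arithmetic by equilibrium conditions is a known idea for static games \cite{Datta,DGP}. There, the designer decides which unknowns exist. In an LQ game, every input may react to every state, so each new coordinate brings a row and a column of unwanted unknowns. The main work below is to determine them at \emph{every} equilibrium. Moreover, the only inequality in \eqref{sys:P} is stability, so every condition $h_k>0$ must be expressed by a closed-loop eigenvalue.

\begin{remark}
The dimensions of the state and inputs grow with \eqref{sys:X}. The games are not generic, and the offset $w$ makes their plants unreachable. We make no claim about generic games, reachable plants, or nonlinear policies.
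\end{remark}

\begin{remark}
Scalar inputs suffice if many agents are allowed. In Lemma~\ref{lem:two}, give each coordinate of $v_i$ to a separate agent with cost $g_i$. This leaves \eqref{eq:stage} unchanged, and Lemma~\ref{lem:standard} still applies.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}

We choose the matrices of Lemma~\ref{lem:two}, solve its two equations in two lemmas, and then prove the theorem.

\paragraph{Circuits}
A \emph{node} is a standard basis vector of $\R^n$. A node $p$ is \emph{idle} if $F_0p=0$. A \emph{wire} is a set $\{a,b\}$ of two nodes, and different wires are disjoint. Each wire has two \emph{orientations}, $(a,b)$ and $(b,a)$, and a \emph{value}, which is a polynomial in variables $\zeta=(\zeta_1,\zeta_2,\dots)$.

A circuit is built from sources, then gates, then tests. Each component creates new nodes. Gates read orientations of earlier wires, and \emph{each orientation is read at most once}. Matrix entries not specified below are zero.
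\begin{itemize}
\item An \emph{affine gate} reads at most two orientations $(a_l,b_l)$, with values $\omega_l$, and has constants $\alpha_0,\alpha_l\in[-2,2]$. It creates a wire $\{a,b\}$ with value $\alpha_0+\sum_l\alpha_l\omega_l$, and sets $E_{ab}=E_{ba}=\alpha_0$ and
\[
Ca=\textstyle\sum_l\alpha_la_l,\qquad F_0b=\sum_lb_l .
\]
The node $a$ is idle. We call $(a,b)$ \emph{forward} and $(b,a)$ \emph{backward}. A \emph{copy} has one input, $\alpha_0=0$ and $\alpha_1=1$.

\item A \emph{product gate} reads two forward orientations $(a_1,b_1),(a_2,b_2)$ of outputs of affine gates. It creates a wire $\{a,b\}$ with value $\omega_1\omega_2$, and sets
\[
F_0a=b_1,\quad F_0b=b_2,\quad S_{a_1a_2}=S_{a_2a_1}=1 .
\]

\item The \emph{source} of $\zeta_l$ creates wires $\{a,b\}$ and $\{a',b'\}$ with values $\zeta_l$ and $\zeta_l/\nu$, where $\nu=1+1/l$. It sets
\[
Ca=\nu b',\ \ F_0b=a',\ \ Ca'=b/\nu,\ \ F_0b'=a .
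\]
These are the formulas of two affine gates that read $(b',a')$ and $(b,a)$. Those orientations count as read.

\item A \emph{test} uses three wires $\{a_f,b_f\}$, $\{a_\lambda,b_\lambda\}$, $\{a_\mu,b_\mu\}$ with values $f,\lambda,\mu$, which no gate and no other test uses. Each is the output of the second of two successive copies. The second copy reads the first backward for $f$, and forward for $\lambda$ and $\mu$. Thus $F_0b_f$ and $Ca_\mu$ are idle nodes. The test creates nodes $\bar s,s$, which belong to no wire, and sets
\begin{align*}
F_0\bar s&=-a_\mu,& F_0s&=\bar s+b_f+a_\lambda+a_\mu,\\
Cs&=\bar s/2,& Ja_f&=s .
\end{align*}
\end{itemize}

Any polynomials can be supplied to the tests. To reuse a value, copy it, copy the backward orientation of the result, and continue. This leaves as many unread forward orientations as needed. Large constants are obtained by repeated doubling.

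Let $U$ be spanned by all nodes except the nodes $\bar s$. Set $\kappa=8$. Let $D$ be diagonal, equal to $\kappa_0$ at the nodes $s$ and to $\kappa$ elsewhere, where $\kappa_0\ge\kappa$ is fixed later. The identities in \eqref{eq:hyp} hold by construction. Row and column sums give $\|F_0\|,\|C\|\le3$, $\|E\|\le2$ and $\|S\|,\|J\|\le1$. Hence $|\psi|\le2|z|^2+9|z||\sigma|+2|\sigma|^2$, and \eqref{eq:hyp} holds for every circuit.

Order the nodes by creation, with $\bar s$ before $s$. Both $F_0$ and $C$ preserve the span of each source and map every other node into the span of earlier nodes. Since $F_0^2=0$ on the sources, $F_0$ is nilpotent. On a source, $CF_0$ maps $a,a',b,b'$ to $0,0,b/\nu,\nu b'$. The numbers $\nu>1$ are distinct, so all nonzero eigenvalues of $CF_0$ are simple.

\begin{lemma}\label{lem:circuit}
A symmetric matrix $\Delta$ has $I-J\Delta$ invertible and solves \eqref{eq:Delta} if and only if, for some real $\zeta$,
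\[
\Delta=\Delta(\zeta):=\sum_{\text{wires }\{a,b\}}\omega(\zeta)\,(ab^\top+ba^\top),
\]
where $\omega$ is the value of the wire. In that case
\begin{equation}\label{eq:F}
F=F_0+\sum_{\text{tests}}f(\zeta)\,ss^\top .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta$ be a solution. The column of \eqref{eq:Delta} at a node $p$ is
\begin{equation}\label{eq:col}
\Delta p=Ep+C^\top\Delta Fp+F^\top\Delta Cp+F^\top\Delta S\Delta Fp .
\end{equation}
We use three facts.
\begin{enumerate}
\item[(a)] If $J\Delta F_0p=0$, then $Fp=F_0p$, because $I-J\Delta$ is invertible. In particular $Fp=0$ for idle $p$.
\item[(b)] For a wire node $p$ we have $F^\top p=F_0^\top p$, because $F=F_0+J\Delta F$ and $J^\top p=0$.
\item[(c)] For idle $p,p'$ we have $\Delta_{pp'}=E_{pp'}$, by (a) and \eqref{eq:col}.
\end{enumerate}

\underline{Sources:} Fix a source and put $\eta=\Delta a$. By (c), $\eta$ is orthogonal to all idle nodes. The nonzero columns of $S$ and $J$ belong to idle nodes, so $S\eta=J\eta=0$. By (a), $Fb'=a$. Now \eqref{eq:col} at $b'$ and at $a$ gives
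\[
\Delta b'=C^\top\eta,\qquad \eta=\nu F^\top\Delta b'=\nu(CF)^\top\eta .
\]
For any test, (c) gives $J\Delta a_\mu=0$, so $F\bar s=-a_\mu$. Since $Ca_\mu$ is idle,
\[
\eta^\top\bar s=-\nu\,\eta^\top Ca_\mu=0 .
\]
The range of $CJ$ is spanned by the nodes $\bar s$. Therefore $\eta^\top CF=\eta^\top CF_0$, and $\eta^\top CF_0=\eta^\top/\nu$.

By the reading rule, $C^\top b=a'/\nu$ and $F_0^\top a'=b$. So $b$ is a left eigenvector of $CF_0$ for the simple eigenvalue $1/\nu$. It follows that $\Delta a=\zeta_lb$ for some real number $\zeta_l$, and $\Delta b'=(\zeta_l/\nu)a'$. Exchanging the two wires and replacing $\nu$ by $1/\nu$ gives $\Delta a'=\zeta'b'$ and $\Delta b=\nu\zeta'a$ for some $\zeta'$. Symmetry forces $\zeta'=\zeta_l/\nu$. Thus $\Delta$ agrees with $\Delta(\zeta)$ on all source nodes.

\underline{Gates:} Suppose it agrees on all wires that precede a gate with output $\{a,b\}$. Then $\Delta F_0a$ and $\Delta F_0b$ are combinations of the input nodes $a_l$. None of these is a node $a_f$, so (a) gives $Fa=F_0a$ and $Fb=F_0b$.

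For an affine gate, the reading rule and (b) give $F^\top b_l=b$, $C^\top a_l=\alpha_la$ and $Sa_l=0$. Hence \eqref{eq:col} becomes
\begin{align*}
\Delta a&=\alpha_0b+F^\top\textstyle\sum_l\alpha_l\omega_lb_l=(\alpha_0+\sum_l\alpha_l\omega_l)\,b,\\
\Delta b&=\alpha_0a+C^\top\textstyle\sum_l\omega_la_l=(\alpha_0+\sum_l\alpha_l\omega_l)\,a .
\end{align*}
For a product gate, $C^\top a_l=0$, $Sa_1=a_2$ and $F^\top b_2=b$. Hence
\[
\Delta a=F^\top\Delta S\Delta b_1=\omega_1F^\top\Delta a_2=\omega_1\omega_2\,b,
\]
and likewise $\Delta b=\omega_1\omega_2\,a$. This completes the induction.

\underline{Tests:} We have shown that $\Delta$ preserves the span $\mathcal W$ of the wire nodes. By symmetry it preserves the span $\mathcal T$ of the test nodes. For a test node $p$, the vector $\Delta Fp$ involves only test nodes and nodes of wires used by tests, so $S\Delta Fp=0$. Thus, for test nodes $p,p'$,
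\[
\Delta_{p'p}=(Cp')^\top\Delta Fp+(Fp')^\top\Delta Cp .
\]
For $p=\bar s$ this vanishes, since $Cp=0$, $Fp\in\mathcal W$ and $Cp'\in\mathcal T$. So $\Delta\bar s=0$ for every test. Then $\Delta C$ vanishes on $\mathcal T$, and the same formula gives $\Delta s=0$. Hence $\Delta=\Delta(\zeta)$.

\underline{Converse:} For $\Delta=\Delta(\zeta)$ we have $\Delta J=0$. So $I-J\Delta$ has inverse $I+J\Delta$, which gives \eqref{eq:F}. The gate computations verify \eqref{eq:col} at all wire nodes, treating a source as two affine gates. At a test node $p$, we have $Ep=\Delta Cp=0$, and both $C^\top$ and $S$ annihilate $\Delta Fp$. So both sides of \eqref{eq:col} vanish.
\end{proof}

\paragraph{The equation for $\Sigma$}
Number the tests $k=0,\dots,\ell$. Put $\beta=\kappa+2\kappa^2$ and
\begin{align*}
\pi(f)&=(\kappa+\beta+\gamma f^2)+2(\kappa+\beta+\gamma f^2)^2+\gamma f^2,\\
r_k&=\beta+\gamma\mu_k^2,\\
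\Lambda_k&=\kappa_0+\kappa+\beta+\pi(f_k)+\gamma\lambda_k^2+2r_k(1-f_k).
\end{align*}
Write $\mathbf f=\diag(f_k)$, $\mathbf r=\diag(r_k)$ and $\Lambda=\diag(\Lambda_k)$.

\begin{lemma}\label{lem:tests}
Let $\Delta=\Delta(\zeta)$. The map $\Sigma\mapsto Y$, $Y_{kl}=s_k^\top\Sigma s_l$, is a bijection from the symmetric solutions of \eqref{eq:Sigma} to the symmetric solutions of
\begin{equation}\label{eq:Y}
Y=\Lambda+\mathbf fY\mathbf f+2(Y\mathbf f-\mathbf r)^\top(Y\mathbf f-\mathbf r).
\end{equation}
All other entries of $\Sigma$ are polynomials in $\zeta$.
\end{lemma}

\begin{proof}
Put $T=\Sigma+2\Sigma\Pi\Sigma+\gamma\Delta\Pi\Delta$, so that \eqref{eq:Sigma} reads $\Sigma p=Dp+F^\top TFp$. If $p$ lies in a wire of value $\omega$ and $\Sigma p=\Sigma_{pp}p$, then
\[
Tp=(\Sigma_{pp}+2\Sigma_{pp}^2+\gamma\omega^2)\,p .
\]
For a wire node $p$, the vector $Fp$ is a sum of wire nodes $p'$ with $F^\top p'=p$. Each $p'$ is idle or earlier than $p$. Starting from the idle nodes, induction gives
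\[
\Sigma p=\big(\kappa+\textstyle\sum_{p'}T_{p'p'}\big)\,p .
\]
In particular, the diagonal entries of $T$ at $a_\lambda,a_\mu,b_f$ are $\beta+\gamma\lambda^2$, $r$ and $\pi(f)$. Since $F^\top a_\mu=s-\bar s$, the column at $\bar s_k$ is
\[
\Sigma\bar s_k=(\kappa+r_k)\bar s_k-r_ks_k .
\]
These columns are compatible with symmetry and determine all entries of $\Sigma$ outside $Y$. They solve their equations for every $Y$. Both sides of \eqref{eq:Sigma} are symmetric, so only its $(s_l,s_k)$ entries remain.

Put $\tilde s_k=f_ks_k+\bar s_k$, so that $Fs_k$ is $\tilde s_k$ plus the nodes $b_f,a_\lambda,a_\mu$ of test $k$. With $\delta_{kl}$ the Kronecker symbol, the remaining equations are
\[
Y_{lk}=\delta_{kl}\big(\kappa_0+\pi(f_k)+\beta+\gamma\lambda_k^2+r_k\big)+\tilde s_l^\top T\tilde s_k .
\]
Finally, $\Delta\tilde s_k=0$, and
\begin{align*}
\tilde s_l^\top\Sigma\tilde s_k&=f_lf_kY_{lk}+\delta_{kl}(\kappa+r_k-2f_kr_k),\\
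\Pi\Sigma\tilde s_k&=\textstyle\sum_l(Y\mathbf f-\mathbf r)_{lk}\,s_l .
\end{align*}
Substitution gives \eqref{eq:Y}.
\end{proof}

For $f_k\ne0$, completing the square turns the $k$th diagonal entry of \eqref{eq:Y} into
\begin{multline}\label{eq:square}
2\Big(f_kY_{kk}-r_k-\frac{1-f_k^2}{4f_k}\Big)^2+2f_k^2\sum_{l\ne k}Y_{lk}^2\\
+\gamma\Big[\lambda_k^2-\mu_k^2\frac{(1-f_k)^2}{f_k}+G(f_k)\Big]=0,
\end{multline}
where
\[
\gamma G(f)=\kappa_0+\kappa+\beta+\pi(f)-\beta\frac{(1-f)^2}{f}-\frac{(1-f^2)^2}{8f^2}.
\]
The number $\kappa_0$ defined by $G(\varepsilon)=0$ tends to $+\infty$ as $\varepsilon\downarrow0$. Fix a rational $\varepsilon\in(0,1)$ for which it is at least $\kappa$, and take this $\kappa_0$. Then $G$ is a Laurent polynomial with rational coefficients, independent of the circuit.

\paragraph{Proof of Theorem \ref{thm:main}}
We now combine the lemmas.

\begin{proof}
\underline{Proof of statement 1):} Put $\chi=\det(I-\Acl\otimes\Acl)$. Where $\chi\ne0$, the first line of \eqref{sys:P} has unique solutions $P_i$, and $\chi P_i$ is polynomial in $K$. By Lyapunov's theorem, $\Acl$ is stable if and only if $\chi^2>0$ and the leading principal minors of $\chi^2P_1$ are positive. Together with $\chi(R_iK_i-B_i^\top P_i\Acl)=0$, this is a system of the form \eqref{sys:X}.

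\underline{Proof of statement 2):} Let $X$ be given by \eqref{sys:X}. Use the variables $\zeta=(\xi,\tau_1,\tau_1',\dots,\tau_\ell,\tau_\ell')$. Let $\Omega(\zeta)$ be the sum of the squares of all the polynomials $\phi_k$ and
\[
\tau_k(1+h_k+h_k^2)-(1+h_k^2),\qquad \tau_k'\tau_k(1-\tau_k^2)-1 .
\]
The real zeros of $\Omega$ correspond one to one to the points $\xi$ with all $\phi_k(\xi)=0$ and all $h_k(\xi)\ne0$. On this set $\tau_k,\tau_k'$ are regular functions of $\xi$, and
\begin{equation}\label{eq:tau}
\tau_k>0,\qquad \tau_k<1\iff h_k(\xi)>0 .
\end{equation}

Give test $0$ the values $(f_0,\lambda_0,\mu_0)=(\varepsilon,\Omega,0)$. For $k\in[\ell]$, take $f_k=\tau_k^2$. Take for $\lambda_k,\mu_k$ polynomials in $(\tau_k,\tau_k')$ such that
\[
\lambda_k=\frac{G(\tau_k^2)-1}{2},\qquad \mu_k=\frac{\tau_k\,(G(\tau_k^2)+1)}{2(1-\tau_k^2)}
\]
whenever $\tau_k'\tau_k(1-\tau_k^2)=1$. They exist because this relation makes $1/\tau_k$ and $1/(1-\tau_k^2)$ polynomial.

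We solve \eqref{eq:Y}. For $k=0$, the bracket in \eqref{eq:square} is $\Omega^2$. So a solution requires $\Omega(\zeta)=0$. When $\Omega(\zeta)=0$, all $f_k$ are nonzero, and for $k\ge1$ the bracket is
\[
\tfrac14(G-1)^2-\tfrac14(G+1)^2+G=0 .
\]
Then \eqref{eq:square} forces $Y$ to be diagonal, with
\[
Y_{kk}=\frac{r_k}{f_k}+\frac{1-f_k^2}{4f_k^2}.
\]
This matrix also satisfies the off-diagonal equations. By Lemmas~\ref{lem:circuit} and \ref{lem:tests}, the solutions of \eqref{eq:Delta}--\eqref{eq:Sigma} are therefore in bijection with the zeros of $\Omega$, and are regular functions of them.

By \eqref{eq:F} and the ordering of the nodes, the nonzero eigenvalues of $F$ are $\varepsilon,\tau_1^2,\dots,\tau_\ell^2$. By \eqref{eq:tau}, $F$ is stable exactly when $\xi\in X$. Lemmas~\ref{lem:two} and \ref{lem:standard} now give a two-agent game with nilpotent $A$, and a regular bijection from $X$ onto its set of Nash equilibria.

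It remains to identify the inverse. By the same lemmas, $K_1$ contains the rows of $(I-J/2)\Pi\Delta F$ indexed by the nodes in $U$. For the source of $\xi_l$, the $(b,b')$ entry of this block is $b^\top\Delta a=\xi_l$.

\underline{Proof of statement 3):} Produce each $\theta_l$ by an affine gate with no input and $\alpha_0=\theta_l$. The parameters then enter only $E$, and they enter affinely. The lower bound for $g_i$ in the proof of Lemma~\ref{lem:two} does not involve $E$. So one scaling factor in Lemma~\ref{lem:standard} serves for all $\theta$, and only $Q_1,Q_2$ vary, affinely.

\underline{Proof of statement 4):} The polynomials $\lambda_k,\mu_k$, $k\ge1$, are the same for every system. Hence the circuit has size polynomial in that of \eqref{sys:X}. Since $\|J\|\le1$, the scaling factor can be an absolute constant. All matrices are then given by the explicit rational formulas above.
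\end{proof}

\paragraph{Proof of Corollary \ref{cor:count}}
We use the standard facts on semialgebraic sets in \cite[Ch.~2]{BCR}.

\begin{proof}
Assume 1). By the proof of statement 1 of Theorem~\ref{thm:main}, the pairs $(\theta,K)$ with $K$ an equilibrium form a semialgebraic set. Cylindrical decomposition partitions the cube into finitely many semialgebraic sets, on each of which the fibers have constant cardinality. This gives 2).

Assume 2). Splitting by the signs of the defining polynomials, partition the cube into primary sets $X_1,\dots,X_m$, with $\mathsf n=\mathsf n_l$ on $X_l$. Add to the system of $X_l$ the equation $\prod_{k=1}^{\mathsf n_l}(\xi_1-k)=0$, or no equation if $\mathsf n_l=\infty$. The empty product is $1$. Let $\iota_l(\xi_2)$ be a polynomial equal to $1$ at $l$ and to $0$ on the rest of $[m]$. In the $l$th system, replace each $\phi=0$ by $\iota_l\phi=0$ and each $h>0$ by $\iota_lh+1-\iota_l>0$. Impose all these conditions together with $\prod_{l=1}^m(\xi_2-l)=0$. For each $\theta$ there are exactly $\mathsf n(\theta)$ solutions $(\xi_1,\xi_2)$. Statement 3 of Theorem~\ref{thm:main} gives 1).
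\end{proof}

\section{EXAMPLES}

\textbf{Topology.} By the Nash--Tognoli theorem \cite[Ch.~14]{BCR}, every compact smooth manifold without boundary is diffeomorphic to a nonsingular real algebraic set. It is therefore diffeomorphic to the equilibrium set of a two-agent game.

Every finite simplicial complex occurs up to homotopy. If its vertex set is $[d]$, impose $\sum_l\xi_l=1$, and $\prod_{l\in I}\xi_l=0$ for each non-face $I$. Moving $\xi$ along the segment to its normalized positive part retracts this set onto the complex.

\textbf{Arithmetic.} A real algebraic number is the only root of its minimal polynomial in some open interval with rational endpoints. So it is an entry of the \emph{unique} equilibrium of a two-agent game with rational data. For scalar two-agent games with rational data, the quintic of \cite{SOK} bounds the degree by five.

\textbf{A small game.} The scalar picture already fails with two states, as the following game, separate from our construction, shows. Take $R_i=1$, $B_i=(1,0)^\top$, $|\theta_i|\le1$, and
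\[
A=\begin{pmatrix}7/3&0\\0&3/4\end{pmatrix},\qquad Q_i=\begin{pmatrix}5/3&\theta_i\\\theta_i&1\end{pmatrix}.
\]
Write $K_i=(k_i,k_i')$, let $(p_i,p_i')$ be the first row of $P_i$, and put $f=\frac73-k_1-k_2$. System \eqref{sys:P} gives $k_i=fp_i$ and $p_i=\frac53+f^2p_i(1+p_i)$. Subtracting yields $(p_1-p_2)(1-\frac73f)=0$. For $f=3/7$ there is no real $p_i$. Hence $p_1=p_2=p$, and
\[
(p-3)(36p^2+35p+5)=0 .
\]
Positivity gives $p=3$, $f=1/3$ and $k_i=1$. The remaining conditions are $p_i'=\theta_i+\frac43k_i'$ and $k_i'=-3(k_1'+k_2')+\frac34p_i'$. They reduce to $k_1'+k_2'=\theta_i/4$ for both $i$. The equilibrium set is a line if $\theta_1=\theta_2$, and it is empty otherwise.

\section{CONCLUSION}

We classified, up to isomorphism, the sets of stationary linear feedback Nash equilibria of discrete-time LQ games with positive definite weights. They are the solution sets of polynomial equations and strict inequalities, and two agents realize all of them. We also characterized how the number of equilibria can depend on the state weights. A method that describes all equilibria of all such games therefore solves arbitrary real polynomial systems. It remains open whether the same classification holds for reachable plants, for two agents with scalar inputs, or in continuous time.

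\end{document}
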